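# Optimal gradient-free sampling with learned scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learned score helps in sampling from a density that can be evaluated but not differentiated. Let the target have Poincaré constant $C_P$, let the true and learned scores be $L$-Lipschitz, and let $J$ be the Fisher divergence between them. We give a Markov chain that leaves the target exactly invariant and, after burn-in, uses $\tilde O(C_P(L+J))$ density evaluations per effective sample, in any dimension. This cost is optimal up to logarithms, jointly in all three parameters, even among algorithms that keep learning as they run. When the learned score is a gradient, the same characterization holds for pseudo-marginal sampling, with one extra factor for the noise. The loss minimized by score matching thus governs the cost of sampling. As an application, the Nyström estimator trained on a chain history samples from a kernel exponential family at a dimension-free cost per effective sample, after a polynomial training phase.

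## 1 INTRODUCTION

We study the cost of sampling from a density on $\mathbb R^d$ whose values can be computed, or estimated without bias, but whose gradient is unavailable. Such targets arise in pseudo-marginal inference (Andrieu and Roberts, 2009), where each evaluation is expensive. The default method, random walk Metropolis, needs on the order of $d$ evaluations per effective sample even for well-conditioned targets.

Strathmann et al. (2015) proposed to learn the *score*, the gradient of the log density, from the chain history. The learned score drives a long trajectory, and the target is evaluated only in a final accept/reject step. Sutherland et al. (2018) supplied the statistical half of this program: a fast Nyström estimator with convergence rates in Fisher divergence. The other half has remained empirical. Their experiments compare estimators by acceptance rate, on the premise that a better score gives a better sampler. To our knowledge, no result says how accurate the score must be, or whether Fisher divergence is the right measure of accuracy. There is reason for doubt, since an error that is small on average can be concentrated on the bottlenecks the chain must cross.

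We answer both questions. Up to logarithms, the optimal number of evaluations per effective sample is
$$C_P\,(L+J).$$
Theorem 1 attains this cost with any Lipschitz vector field as the learned score. Theorem 2 shows that no algorithm does better. Theorem 3 extends both bounds to noisy evaluations, and Corollary 4 combines them with the Nyström estimator. Section 3 describes the sampler and Section 4 states the results.

## 2 SAMPLING WITHOUT GRADIENTS

An *evaluation* at $x$ returns the value of a positive density $p(x)$, up to an unknown constant factor. The algorithm also has a vector field $s:\mathbb R^d\to\mathbb R^d$, and knows numbers $C_P,L,J$ for which the following hold. We write $\mu\phi=\int\phi\,d\mu$.

- **(A)** $\operatorname{Var}_p\phi\le C_P\,p(|\nabla\phi|^2)$ for all smooth $\phi$.
- **(B)** Both $\nabla\log p$ and $s$ are $L$-Lipschitz.
- **(C)** The residual $r=\nabla\log p-s$ satisfies $\frac12p(|r|^2)\le J$.

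Put $\kappa=C_PL$ and $\rho=J/L$. Integration by parts gives $p((\partial_i\log p)^2)\le L$. Hence $\kappa\ge1$ by the Cramér–Rao inequality, and the choice $s=0$ always satisfies (C) with $J=Ld/2$.

An algorithm *delivers $N$ effective samples* if it outputs a random probability measure $\hat\mu$ such that, for every bounded measurable $\phi$,
$$\mathbb E(\hat\mu\phi-p\phi)^2\le\frac{\operatorname{Var}_p\phi}{N}+\frac{\|\phi\|_\infty^2}{N^2}.\tag{1}$$
Apart from the lower-order term, this is the accuracy of $N$ independent draws. As in the experiments of Sutherland et al., we take burn-in to be complete, so chains start in stationarity.

### 2.1 Kernel exponential families

A kernel exponential family consists of densities proportional to $q_0e^f$, with $f$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $\mathsf k$. Given an empirical measure $\hat\mu$, score matching (Hyvärinen, 2005; Sriperumbudur et al., 2017) minimizes
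$$\hat\mu\big(\Delta f+\tfrac12|\nabla f|^2+\nabla f\cdot\nabla\log q_0\big)+\tfrac\lambda2\|f\|_{\mathcal H}^2.\tag{2}$$
The Nyström estimator $\hat f$ minimizes (2) over $\mathcal H_Y=\operatorname{span}\{\partial_i\mathsf k(Y_a,\cdot):a\le m,\ i\le d\}$. We draw the basis points $Y_a$ independently from $\hat\mu$. The learned score is $s=\nabla\hat f+\nabla\log q_0$.

### 2.2 Prior guarantees for sampling

**Surrogate proposals.** Proposals computed from a cheap approximation go back at least to Liu (2001) and Rasmussen (2003). Kutri and Scheichl (2026) study the mixing of gradient-free chains of this kind. For kernel Hamiltonian Monte Carlo, Strathmann et al. prove geometric ergodicity in one dimension, without a rate in terms of the score error. Hairer et al. (2014) obtain dimension-free spectral gaps for Gaussian reference measures, under pointwise conditions on the density ratio.

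**Random walks.** For product targets, the limiting speed of random walk Metropolis is inversely proportional to the Fisher information (Roberts et al., 1997). This is the asymptotic precedent for our result at $s=0$. Andrieu et al. (2024) prove a spectral gap of order $1/(\kappa d)$ for strongly log-concave targets with condition number $\kappa$.

**Scores without evaluations.** Unadjusted dynamics with a learned score can be accurate when started from data, but retain a bias that depends on $J$ (Koehler et al., 2024). Without a suitable start, mean-square accuracy is insufficient (Cao et al., 2026; Gu et al., 2026).

**Lower bounds.** Hiding mass in a rarely visited region is a standard device (Ge et al., 2018). Zhou and Suzuki (2026) show that one sample from a log-Sobolev target needs $\Omega(\kappa)$ gradient queries, even from a warm start. We need a bound that includes the factor $J/L$ and is paid again for every sample.

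## 3 A METROPOLIS SAMPLER FOR LEARNED SCORES

Rescale space so that $L=\frac12$. Let $\ell=C_0\log(2N\kappa(1+\rho))$. Here and below, $C_0,C_1,c_1$ are universal constants.

**Anchored moves.** Given an anchor $y$, let
$$\pi_y(x)\propto p(x)e^{-|x-y|^2/2},\qquad b(x)=s(x)-(x-y).$$
A move of duration $\tau$ stays put with probability $\frac12$. Otherwise it sets $n=\lceil\tau d\rceil$ and $\eta=\tau/n$, and runs
$$x_{i+1}=x_i+\eta b(x_i)+\sqrt{2\eta}\,\xi_i,\qquad \xi_i\sim\mathcal N(0,I),\tag{3}$$
from the current point $x_0$. Each update is one leapfrog step with fresh momentum. Writing $\mathsf m$ for the transition density of (3), the move accepts $x_n$ with probability
$$1\wedge\frac{\pi_y(x_n)\prod_{i<n}\mathsf m(x_{i+1},x_i)}{\pi_y(x_0)\prod_{i<n}\mathsf m(x_i,x_{i+1})}.\tag{4}$$
The move is $\pi_y$-reversible and needs one new evaluation.

**Choosing the duration.** Moves must be shorter where the learned score is worse. For $\lceil C\ell\rceil$ independent standard Gaussian vectors $Z_i$, define
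$$D_i(x)=|Z_i|^2\big[\log p(x+Z_i/|Z_i|^2)-\log p(x)\big]-s(x)\cdot Z_i.$$
By (B), $|D_i(x)-r(x)\cdot Z_i|\le\frac14$. Let $G(x)$ be $8\sqrt\ell$ plus the root mean square of the $D_i(x)$. The set
$$I(x)=\{j\in\mathbb Z:G(x)\le2^j<8G(x)\}$$
has exactly three elements.

**One step of the chain.** From $x$, stay put with probability $\frac12$. Otherwise:

1. Draw $y\sim\mathcal N(x,I)$, the vectors $Z_i$, and $j$ uniformly from $I(x)$. Set $\tau=c_14^{-j}/\ell$.
2. Make $2\lceil C_1/\tau\rceil$ anchored moves of duration $\tau$, ending at $x'$.
3. Go to $x'$ if $j\in I(x')$, computed with the same $Z_i$. Otherwise stay at $x$.

The anchor comes from the proximal sampler of Lee et al. (2021). Accepting a whole stochastic trajectory follows Riou-Durand and Vogrinc (2022), and treating a tuning parameter as an auxiliary variable follows Bou-Rabee et al. (2024).

## 4 THEORY

**Theorem 1.** *Assume (A)–(C). The chain of Section 3 is reversible with respect to $p$. Started from $p$, the empirical measure of its first $O(\kappa N)$ states delivers $N$ effective samples. The expected number of evaluations is*
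$$O\big(N\,C_P\,(L\ell^2+J\ell)\big).$$
*The expected number of calls to $s$ obeys the same bound with $O(N\kappa d)$ added.*

The number of evaluations does not depend on $d$, even through $\ell$. The field $s$ need not be a gradient, so autoencoder estimates are covered. Taking $s=0$ recovers the random walk cost $\tilde O(\kappa d)$ per effective sample. The cost then falls in proportion to $J$ until $J\approx L$. The next theorem shows that both the proportionality and the floor are unavoidable.

**Theorem 2.** *There is a universal constant $C_*$ with the following property. Put $\Gamma=\log^{C_*}(Nd\kappa)$, and suppose that*
$$\kappa\ge3,\qquad\min\{N,\ d,\ C_P(L+J)\}\ge\Gamma,\qquad\Gamma/N\le J/L\le d.$$
*Let $s$ be the score of a suitable isotropic Gaussian. Any algorithm that delivers $N$ effective samples for every $p$ satisfying (A)–(C) makes, for some such $p$, at least*
$$N\,C_P\,(L+J)/\Gamma$$
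*evaluations in expectation. This holds even if the algorithm is given $N/\Gamma$ independent samples from $p$.*

The algorithm need not be a Markov chain. It may refit its score at any time with unlimited computation, and $N$ may be as large as $\exp(d^c)$. The restriction $J\le Ld$ loses nothing, since a worse score can be replaced by zero.

A *noisy evaluation* multiplies the density value by a fresh weight $w\in[0,W]$ of mean one, whose law may depend on $x$.

**Theorem 3.** *Assume (A)–(C), with $s=\nabla\log q$ for a known positive function $q$. There is an exact pseudo-marginal chain that, started in stationarity, delivers $N$ effective samples with an expected $O(NWC_P(L+J)\ell^7)$ noisy evaluations. Under the conditions of Theorem 2, there is a noise law for which $NWC_P(L+J)/\Gamma$ are necessary.*

For targets in a kernel exponential family, learning reaches the floor.

**Corollary 4.** *Let $p\propto q_0e^{f_0}$ satisfy (A), with $\|f_0\|_{\mathcal H}\le R$ and $\nabla\log q_0$ being $L_0$-Lipschitz. Let $\mathsf k$ be smooth, with $\|\partial_v\mathsf k(x,\cdot)\|_{\mathcal H}\le B_1$ and $\|\partial_v^2\mathsf k(x,\cdot)\|_{\mathcal H}\le B_2$ for all $x$ and unit vectors $v$. Put $L=L_0+4RB_2$ and $D=1+B_1^2R^2/L$.*

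*A training chain using an expected $\tilde O(\kappa d^3D^2)$ evaluations yields a Nyström estimator, with $m=O(D)$ basis points, whose score satisfies (B) and (C) with $J=L$ with probability at least $0.9$. On that event, a second, independent chain uses $\tilde O(\kappa)$ evaluations per effective sample. With noisy evaluations, both costs are multiplied by $W$.*

**Proof outline.** Conditioning on the anchor makes the target strongly log-concave. Since $r$ is Lipschitz, $|r|$ is then nearly constant under $\pi_y$, so measuring it at one point suffices. The proposed trajectory is close in law to the true Langevin diffusion for a time of about $(1+|r|^2)^{-1}$. That diffusion is reversible, so the trajectory is accepted. About $1+|r|^2$ moves therefore decorrelate $\pi_y$, and $O(\kappa)$ anchors decorrelate $p$. Averaging the cost over anchors produces the Fisher divergence.

For the lower bound, we first perturb a Gaussian by a random field, so that each new typical point costs about $J/L$ evaluations to produce. We then raise the density by a factor of about $\kappa$ on many rare random caps, which are visible only from typical points. An accurate sampler must find many distinct caps, and the two costs multiply.

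With noise, finite differences cannot measure $|r|$. We instead test whether $\log(p/q)$ is nearly constant on most of a neighborhood. A transport argument upgrades this test to an exponential tail bound.

**Remarks.** Our chain is a variant of kernel Hamiltonian Monte Carlo, and we do not claim the same bound for the original algorithm. The targets in Theorem 2 are strongly log-concave when $\kappa=3$, but need not be for large $\kappa$. Theorem 3 counts only target evaluations: its chain makes exact draws from known, well-conditioned log-concave densities built from $q$.

## 5 CONCLUSION

Up to logarithms, a learned score with Fisher divergence $J$ permits sampling at $C_P(L+J)$ evaluations per effective sample, and no fewer in the worst case. Any Fisher rate for a Lipschitz score estimator thus becomes a sampling guarantee. The accuracy worth reaching is $J\approx L$, a factor of $d$ below the worst-case error of the zero score.

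### References

- Altschuler, J. and S. Chewi (2023). Shifted composition I. arXiv:2311.14520.
- Andrieu, C., A. Lee, S. Power, and A. Wang (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.*
- Andrieu, C. and G. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*
- Bakry, D., I. Gentil, and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.*
- Bou-Rabee, N., B. Carpenter, and M. Marsden (2024). GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253.
- Cao, D., A. Chen, K. Sridharan, and Y. Wu (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
- Chen, Y., S. Chewi, A. Salim, and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.
- Ge, R., H. Lee, and A. Risteski (2018). Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.
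- Gu, A., K. Tian, H. Yang, and Y. Zhu (2026). The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
- Hairer, M., A. Stuart, and S. Vollmer (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR.*
- Koehler, F., H. Lee, and T.-D. Vuong (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
- Kutri, R. and R. Scheichl (2026). Fast-mixing Markov chains without gradients. arXiv:2606.27564.
- Lee, Y. T., R. Shen, and K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT.*
- Liu, J. (2001). *Monte Carlo Strategies in Scientific Computing.*
- Lovász, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms.*
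- Rasmussen, C. (2003). Gaussian processes to speed up hybrid Monte Carlo for expensive Bayesian integrals. *Bayesian Statistics 7.*
- Riou-Durand, L. and J. Vogrinc (2022). Metropolis adjusted Langevin trajectories. arXiv:2202.13230.
- Roberts, G., A. Gelman, and W. Gilks (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*
- Röckner, M. and F.-Y. Wang (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*
- Sriperumbudur, B., K. Fukumizu, A. Gretton, A. Hyvärinen, and R. Kumar (2017). Density estimation in infinite dimensional exponential families. *JMLR.*
- Strathmann, H., D. Sejdinovic, S. Livingstone, Z. Szabó, and A. Gretton (2015). Gradient-free Hamiltonian Monte Carlo with efficient kernel exponential families. *NIPS.*
- Sutherland, D. J., H. Strathmann, M. Arbel, and A. Gretton (2018). Efficient and principled score estimation with Nyström kernel exponential families. *AISTATS.*
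- Villani, C. (2003). *Topics in Optimal Transportation.*
- Zhou, H. and T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

# Appendices

Appendix A collects standard facts and two mixing lemmas. Appendices B–E prove Theorems 1–3 and Corollary 4, in that order. Appendix F contains two auxiliary lemmas.

## A Preliminaries

### A.1 Notation

The letters $c,C$ denote positive universal constants that may change between lines. A kernel $K$ is *lazy* if it stays put with probability at least $\frac12$. For reversible $K$, write $\mathcal E_K(\phi)=\frac12\mathbb E(\phi(z)-\phi(z'))^2$, where $(z,z')$ is one stationary step.

Put $\delta=e^{-\ell}$. In Appendices B and D we take $L=\frac12$. Then $C_P=2\kappa$, the residual $r$ is $1$-Lipschitz, $p(|r|^2)\le\rho$, and $\pi_y$ is $\frac12$-strongly log-concave.

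### A.2 Standard results

An $\omega$-strongly log-concave density $\nu$ has the following properties (Bakry et al., 2014; Villani, 2003).

- *Poincaré and Cheeger:* $\operatorname{Var}_\nu f\le\omega^{-1}\nu(|\nabla f|^2)$ and $\nu|f-\nu f|\le C\omega^{-1/2}\nu|\nabla f|$.
- *Concentration:* $\nu(|f-\nu f|>t)\le2e^{-\omega t^2/2}$ for $1$-Lipschitz $f$.
- *Talagrand and log-Sobolev:* $\frac\omega2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\frac1{2\omega}\mu(|\nabla\log(\mu/\nu)|^2)$.
- *Displacement convexity:* $\mathrm{KL}(\cdot\|\nu)$ is convex along $W_2$ geodesics.

Let $X\sim p$ and $Y\sim\mathcal N(X,I)$. Under (A), one sweep of the Gibbs sampler for $(X,Y)$ contracts the $\chi^2$ divergence by a factor $(1+1/C_P)^{-2}$ (Chen et al., 2022, Theorem 4). Equivalently, $\operatorname{Var}\mathbb E[\phi(X)\mid Y]\le\frac{C_P}{1+C_P}\operatorname{Var}\phi$, that is,
$$\operatorname{Var}\phi\le(1+C_P)\,\mathbb E\operatorname{Var}(\phi\mid Y).\tag{5}$$
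By first averaging over $w$, (5) also holds for $\phi(X,w)$ when $w$ and $Y$ are independent given $X$.

### A.3 From acceptance to mixing

These lemmas follow the weak Poincaré method of Röckner and Wang (2001) and the conductance method of Lovász and Simonovits (1993).

**Lemma 1.** *Let $K$ be lazy and reversible. Suppose $\operatorname{Var}\phi\le A\,\mathcal E_K(\phi)+\varepsilon$ whenever $|\phi|\le1$, where $A\ge1$. Then, for such $\phi$,*
$$\operatorname{Cov}(\phi,K^t\phi)\le e^{-\lfloor t/2\rfloor/A}\operatorname{Var}\phi+\varepsilon.$$
*If $\varepsilon\le N^{-2}$, then $\lceil CAN\rceil$ consecutive stationary states deliver $N$ effective samples.*

*Proof.* Let $v_t=\operatorname{Var}K^t\phi$. Since $0\preceq K\preceq I$,
$$v_{t+1}\le v_t-\mathcal E_K(K^t\phi)\le v_t-(v_t-\varepsilon)/A.$$
Thus $v_t\le e^{-t/A}v_0+\varepsilon$. The covariance is at most $v_{\lfloor t/2\rfloor}$. Summing covariances gives (1). ∎

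**Lemma 2.** *Let $\Pi$ be a law on states $z=(x,w)$ whose $x$-marginal $\pi$ is $\frac12$-strongly log-concave. Let $K$ be $\Pi$-reversible. Suppose that with probability $\frac12$ it stays put, and otherwise it accepts or rejects a proposal whose law depends only on $x$. Suppose also, for some $\tau\le1$, that:*

1. *the proposals from $x$ and $x'$ are within $|x-x'|/\sqrt\tau$ in total variation;*
2. *outside a set of states of measure $C\delta$, the proposal is accepted with probability at least $0.95$.*

*Then, for $t=2\lceil C_1/\tau\rceil$ and $|\phi|\le1$,*
$$\mathcal E_{K^t}(\phi)\ge\tfrac12\operatorname{Var}_\Pi\phi-C\delta/\sqrt\tau.$$

*Proof.* Fix a set $S$ of states. Let $F(x)$ be the probability that the proposal from $x$ lies in $S$, and let $\bar F$ be $3F-1$ clipped to $[0,1]$. Put $B=\{z:1_S(z)\ne\bar F(x)\}$.

From a state in $B$, the proposal crosses the cut $(S,S^c)$ with probability above $\frac13$. Unless the state is exceptional in condition 2, the chain crosses with probability at least $\frac12(\frac13-0.05)>\frac18$. The stationary flow in each direction is $\mathcal E_K(1_S)$, so $\Pi(B)\le16\mathcal E_K(1_S)+C\delta$.

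By condition 1, $|\nabla\bar F|\le3/\sqrt\tau$. This gradient vanishes almost everywhere outside $\{0<\bar F<1\}$, and all states above that set lie in $B$. For independent $z,z'\sim\Pi$, Cheeger's inequality gives
$$2\Pi(S)\Pi(S^c)=\mathbb E|1_S(z)-1_S(z')|\le2\Pi(B)+C\pi|\nabla\bar F|\le\frac C{\sqrt\tau}\big(\mathcal E_K(1_S)+\delta\big).$$

Let $\psi$ be the positive or negative part of $\phi-\operatorname{median}(\phi)$. Apply this bound to $S=\{\psi^2>v\}$, which has measure at most $\frac12$, and integrate over $v\in[0,4]$. By Cauchy–Schwarz,
$$\Pi\psi^2\le C\tau^{-1/2}\Big(\sqrt{\mathcal E_K(\phi)\,\Pi\psi^2}+\delta\Big).$$
Hence $\operatorname{Var}_\Pi\phi\le(C_1/\tau)\mathcal E_K(\phi)+C\delta/\sqrt\tau$ for a universal $C_1\ge1$. Now use Lemma 1 and $\mathcal E_{K^t}(\phi)=\operatorname{Var}_\Pi\phi-\operatorname{Cov}(\phi,K^t\phi)$. ∎

## B Upper bound (Theorem 1)

### B.1 Anchored moves

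**Lemma 3.** *Let $m_y=\pi_y|r|$. If $\tau\ell(m_y+\sqrt\ell)^2\le c_1$, the anchored move satisfies both conditions of Lemma 2, with $w\equiv1$.*

*Proof.* **Condition 1.** We use a shifted coupling, as in Altschuler and Chewi (2023). Run (3) from $x$, and put $\tilde x_i=x_i+(1-i/n)(x'-x)$. This process starts at $x'$ and ends at $x_n$. Since $b$ is $\frac32$-Lipschitz, its conditional means differ from those of (3) by at most $|x-x'|(1+\frac32\tau)/n$. Its KL divergence from the chain started at $x'$ is therefore at most $|x-x'|^2(1+\frac32\tau)^2/(4\tau)$. Pinsker's inequality gives the claim.

**Condition 2.** Write $\pi_y=e^{-U}$. Let $P$ be the law on $[0,\tau]$ of the stationary diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$, which is invariant under time reversal. Let $Q$ have the same initial law and drift $b(X_{t_-})$, where $t_-=\eta\lfloor t/\eta\rfloor$. At grid times, $Q$ is the chain (3). The drifts differ by
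$$\Delta_t=-r(X_{t_-})+\nabla U(X_t)-\nabla U(X_{t_-}).$$

Take norms in $L^{2\ell}(P)$. Concentration and $\pi_y(|\nabla U|^2)\le\frac32d$ give
$$\|r(X_t)\|\le m_y+C\sqrt\ell,\qquad\|\nabla U(X_t)\|\le C(\sqrt d+\sqrt\ell).$$
Since $\eta\le1/d$, it follows that $\|X_t-X_{t_-}\|\le C\sqrt\eta(\sqrt d+\sqrt\ell)\le C\sqrt\ell$. Hence $\|\Delta_t\|\le m_y+C\sqrt\ell$. By Minkowski's and Markov's inequalities, $V=\int_0^\tau|\Delta_t|^2dt$ satisfies $P(V>Cc_1/\ell)\le\delta$.

Both drifts grow at most linearly, so Girsanov's theorem gives $\log(dQ/dP)=\mathcal M-V/4$, where $\mathcal M$ is a martingale with quadratic variation $V/2$. For small $c_1$, the exponential martingale inequality shows that
$$\mathcal G=\{\log(dQ/dP)\ge-0.01\}\quad\text{has}\quad P(\mathcal G)\ge1-2\delta.$$

Let $\mathcal G^*$ be the time reversal of $\mathcal G$. The measure $e^{-0.01}1_{\mathcal G\cap\mathcal G^*}P$ is invariant under reversal and dominated by $Q$. Its law at grid times is therefore dominated by both the numerator and the denominator in (4). The minimum of those two densities has $x_0$-marginal $\operatorname{acc}(x)\pi_y(x)$, where $\operatorname{acc}(x)$ is the acceptance probability from $x$. Thus
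$$\operatorname{acc}(x)\ge e^{-0.01}P(\mathcal G\cap\mathcal G^*\mid X_0=x)\quad\text{for almost every }x.$$
Markov's inequality gives $\pi_y(\operatorname{acc}<0.95)\le C\delta$. ∎

### B.2 Final bound

**Reversibility.** Given $y$ and the $Z_i$, the current point has law $\pi_y$. Let $K_{y,j}$ be the kernel of step 2. The flow from $x$ to $x'\neq x$ at level $j$ is
$$\tfrac16\,1\{j\in I(x)\cap I(x')\}\,\pi_y(dx)K_{y,j}(x,dx'),\tag{6}$$
which is symmetric.

**Mixing.** Put $\mu_y=m_y+8\sqrt\ell$. Given $y$, except with probability $3\delta$, we have $\big||r(x)|-m_y\big|\le2\sqrt\ell$ and the root mean square of the $r(x)\cdot Z_i$ lies in $[\frac12|r(x)|,2|r(x)|]$. Then $G(x)\in[\mu_y/2,2\mu_y]$. So $I(x)$ contains the integer $j_y$ defined by $2\mu_y\le2^{j_y}<4\mu_y$.

The duration $\tau_y$ at this level satisfies the hypothesis of Lemma 3. Keep only $j=j_y$ in (6), and note that $x'$ also has law $\pi_y$, independently of the $Z_i$. For $|\phi|\le1$, Lemma 2 bounds the Dirichlet form $\mathcal E$ of the full chain:
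$$6\,\mathcal E(\phi)\ge\tfrac12\mathbb E\operatorname{Var}(\phi\mid Y)-C\delta\,\mathbb E\tau_Y^{-1/2}-12\delta.$$
Since $\mathbb Em_Y\le\sqrt\rho$, (5) yields
$$\operatorname{Var}_p\phi\le C\kappa\,\mathcal E(\phi)+C\kappa\ell(1+\sqrt\rho)\,\delta.$$
For large $C_0$ the last term is at most $N^{-2}$. By Lemma 1, $O(\kappa N)$ steps suffice.

**Cost.** A step uses $O(\ell+1/\tau)=O(\ell G(x)^2)$ evaluations and $O(d+1/\tau)$ calls to $s$. In stationarity, $\mathbb EG(x)^2\le C(\ell+\rho)$. Multiply by $O(\kappa N)$ and use $\kappa\rho=C_PJ$. ∎

## C Lower bound (Theorem 2)

### C.1 Construction

Put $\Lambda=\log(Nd\kappa)$ and $a^2=20\Lambda$, and let $k$ be the least even integer above $8a^6$. By taking $C_*$ large, we may assume that $\Lambda$ exceeds any fixed constant and that $\Gamma$ exceeds any fixed power of $k$. Define
$$e^H=\max\Big\{1,\frac\kappa{2k^5}\Big\},\qquad\alpha=\min\Big\{1,\frac\rho{k^6}\Big\},\qquad\sigma^2=\begin{cases}\rho/k^9,&\rho\ge k^{16},\\0,&\text{otherwise,}\end{cases}$$
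and $\bar\sigma=\max\{1,\sigma\}$. Then $\alpha N$ is large, $\alpha e^{-H}\ge e^{-\Lambda}$, and
$$e^H\bar\sigma^2\ge C_P(L+J)/(4k^{21}).\tag{7}$$

Let $\gamma$ be the standard Gaussian density and $s(x)=-x$. Let $A$ be an order-$k$ tensor on $\mathbb R^d$ with independent standard Gaussian entries. Define the spin glass field $g$ and its Gibbs measure by
$$u(x)=\frac{x}{\sqrt{|x|^2+d/k}},\qquad g(x)=\sigma\langle A,u(x)^{\otimes k}\rangle,\qquad\pi_A\propto\gamma e^g.$$

Let $\bar\Phi$ be the standard Gaussian tail function and $M=\lceil\alpha e^{-H}/\bar\Phi(a)\rceil$. Then $M\bar\Phi(a)\le2\alpha e^{-H}$ and $M\le Cae^{a^2/2}\le2^k$. Independently of $A$, draw independent $\theta_1,\dots,\theta_M\sim\gamma$. The *caps* are $E_m=\{x:\langle\theta_m,u(x)\rangle>a\}$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi=\psi(60g/\sigma^2-1)$ if $\sigma>0$, and $\chi\equiv1$ otherwise. The target is
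$$p\propto\pi_Ae^h,\qquad h=H\chi\,\psi(S),\qquad S(x)=\sum_{m\le M}\big(a\langle\theta_m,u(x)\rangle-a^2\big)_+^k.$$

### C.2 Properties of the target

We have $|u|\le1$, $\|Du\|\le\sqrt{k/d}$ and $\|D^2u\|\le Ck/d$. Call $A$ *tame* if its norm as a multilinear form is at most $2k\sqrt d$. The Sudakov–Fernique inequality bounds the expected norm by $k\sqrt d$. By Gaussian concentration, $A$ is tame except with probability $e^{-k^2d/2}$.

For tame $A$, using $\sigma^2\le d/k^9$,
$$|\nabla g|\le2\sigma k^{5/2},\qquad\|\nabla^2g\|\le C\sigma k^4/\sqrt d\le\tfrac12.\tag{8}$$
So for $0\le\beta\le1$, the density $\pi_{\beta A}$ is even, and its potential has Hessian between $\frac12I$ and $\frac32I$. It has mean zero, and integration by parts gives $\mathbb E|x|^2\ge2d/3$. For independent $x,x'\sim\pi_{\beta A}$, concentration then yields
$$\Pr\big(|u(x)|^2\ge\tfrac k{k+2}\big)\ge0.99,\qquad\Pr\big(|\langle u(x),u(x')\rangle|>\tfrac13\big)\le2e^{-d/(36k)}.\tag{9}$$
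The first event is $|x|^2\ge d/2$. The second bound uses $|\langle u(x),v\rangle|\le\sqrt{k/d}\,|\langle x,v\rangle|$.

**Lemma 4.** *With probability at least $0.9$, $A$ is tame and $\pi_A(\chi=1)\ge0.9$.*

*Proof.* We may assume $\sigma>0$, so $\sigma^2\ge k^7$. Let $F(\beta)=\log\gamma(e^{\beta g})$. Gaussian integration by parts in $A$ gives
$$\mathbb EF'(\beta)=\beta\sigma^2\,\mathbb E\big[\pi_{\beta A}(|u|^{2k})-\pi_{\beta A}^{\otimes2}(\langle u,u'\rangle^k)\big].$$
The bracket is the trace of a covariance, so it is nonnegative. By (9), it is at least $\frac18$ for tame $A$. Hence $\mathbb EF(1)\ge\sigma^2/20$.

Since $F(1)$ is $\sigma$-Lipschitz in $A$, it exceeds $\sigma^2/25$ except with probability $e^{-c\sigma^2}$. By convexity, $\pi_Ag=F'(1)\ge F(1)$. Concentration and (8) now give $\pi_A(g<\sigma^2/30)\le2e^{-c\sigma^2/k^5}$. ∎

**Lemma 5.** *With probability at least $\frac12$, the following hold. After a deterministic rescaling of space, $(p,s)$ satisfies (A)–(C). Moreover, there are disjoint sets $D_m\subset E_m\cap\{\chi=1\}$, with union $D$, such that*
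$$c\alpha\le p(D)\le C\alpha,\qquad\sum_mp(D_m)^2\le N^{-2}.$$

*Proof.* **Mass of the caps.** Fix $A$ as in Lemma 4. Let
$$D=\{\chi=1\}\cap\{\max_m\langle\theta_m,u\rangle\ge a+1/a\},$$
and assign each point of $D$ to the first cap containing it. This defines the $D_m$, and $h=H$ on $D$.

On the first event in (9), $(a+1/a)/|u|\le a+2/a$. Since $\bar\Phi(a+2/a)\ge c\bar\Phi(a)$, averaging over the $\theta_m$ gives
$$\mathbb E\pi_A(D)\ge c\alpha e^{-H},\qquad\mathbb E\sum_m\pi_A(E_m)\le2\alpha e^{-H}.$$
If $x,x'\in E_m$, then $\langle\theta_m,u+u'\rangle>2a$. When $\langle u,u'\rangle\le\frac13$, this has probability at most $e^{-3a^2/4}$. By (9),
$$\mathbb E\sum_m\pi_A(E_m)^2\le M\big(e^{-3a^2/4}+2e^{-d/(36k)}\big)\le e^{-4.5\Lambda}.$$
By the Efron–Stein inequality, this also bounds the variance of $\pi_A(D)$. Thus, with probability at least $0.8$,
$$\pi_A(D)\ge c\alpha e^{-H},\quad\pi_A(S>0)\le C\alpha e^{-H},\quad\sum_m\pi_A(E_m)^2\le e^{-4\Lambda},\quad\max_m|\theta_m|\le2\sqrt d.$$
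On this event, $1\le\pi_A(e^h)\le C$. The claims about $D$ and the $D_m$ follow, as does $p(S>0)\le C\alpha$.

**Smoothness.** Write $S=\sum_mz_m^k$, where $z_m=(a\langle\theta_m,u\rangle-a^2)_+$. Where $S\le1$, Hölder's inequality gives $\sum_mz_m^{k-1}\le\sum_mz_m^{k-2}\le M^{2/k}\le4$. Each function $a\langle\theta_m,u\rangle$ has gradient at most $2a\sqrt k$ and Hessian at most $C$. Hence $|\nabla S|^2+\|\nabla^2S\|\le Ca^2k^3$ there.

The first two derivatives of $\chi$ are bounded by (8), and $H\le a^2$. Therefore $|\nabla h|^2+\|\nabla^2h\|\le Ck^4$ everywhere, and $\nabla h=0$ where $S=0$.

**Assumptions.** Both scores are $L'$-Lipschitz, with $L'=\frac32$ if $H=0$ and $L'=k^5$ otherwise. Since $0\le h\le H$, comparison with $\pi_A$ bounds the Poincaré constant of $p$ by $2e^H\le\kappa/L'$. Finally,
$$p(|\nabla g+\nabla h|^2)\le8\sigma^2k^5+C\alpha k^4\le\rho L'.$$
Rescaling space to turn $L'$ into $L$ gives (A)–(C). ∎

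### C.3 Few caps can be found

Consider a procedure that receives $n_1$ independent samples from $\pi_A$, or from $\gamma$ if $A$ is not tame. It makes at most $T'\le e^{a^2}$ adaptive queries, each returning both $g(x)$ and $h(x)$. It *finds* cap $m$ if it queries a point of $E_m\cap\{\chi>0\}$.

**Lemma 6.** *Averaged over the random target, the expected number of caps found is at most*
$$1+C\alpha e^{-H}\big(T'/\bar\sigma^2+n_1k^5\big).$$

*Proof.* Fix $m$, and run the procedure with the $m$th term deleted from $S$. The two runs receive the same answers until cap $m$ is found. It therefore suffices to study the modified run, which is independent of $\theta_m$. If $\sigma=0$, it finds cap $m$ with probability at most $T'\bar\Phi(a)$, and we are done. Assume $\sigma>0$.

**Centers.** Among the queries with $\chi>0$, greedily choose a maximal set of *centers* with pairwise $|\langle u,u'\rangle|\le1-1/(8a^4)$. Let $n_c$ be their number.

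Every query with $\chi>0$ has $u$ within $1/(2a^2)$ of $u_c$ or $-u_c$ for some center. If it lies in $E_m$, then either $|\langle\theta_m,u_c\rangle|>a-1/a$, or $\theta_m$ has inner product above $1/a$ with the difference. So cap $m$ is found with probability at most
$$C\bar\Phi(a)\,\mathbb En_c+T'e^{-2a^2}.\tag{10}$$

**Counting centers.** The tensors $u_c^{\otimes k}$ have norm at most $1$ and pairwise inner products at most $e^{-a^2}\le1/T'$ in absolute value. Their Gram matrix thus has norm at most $2$. Each also satisfies $\langle A,u_c^{\otimes k}\rangle\ge\sigma/60$. Let $\mathcal P$ project onto the span of the tensors $u^{\otimes k}$ of all queries. Then $n_c\le C\|\mathcal PA\|^2/\sigma^2$.

Suppose first that the initial samples came from $\gamma$, independently of $A$. Given them and the $\theta$'s, each query reveals one adaptively chosen linear functional of $A$. By Gram–Schmidt, $\|\mathcal PA\|^2$ is stochastically dominated by a chi-squared variable with $T'$ degrees of freedom. Hence $\mathbb E\exp(\|\mathcal PA\|^2/4)\le2^{T'/2}$.

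By (8) and the log-Sobolev inequality for $\gamma$, the actual joint law has KL divergence at most $2n_1\sigma^2k^5$ from this reference law. The Donsker–Varadhan inequality gives
$$\mathbb E\|\mathcal PA\|^2\le2T'+8n_1\sigma^2k^5.$$
Substitute in (10), sum over $m$, and use $MT'e^{-2a^2}\le1$. ∎

### C.4 Final bound

Suppose an algorithm satisfies (1) using $n_0=\lfloor N/\Gamma\rfloor$ samples and at most $T$ evaluations in expectation. We may assume $T\le N\kappa(1+d)$. Build a procedure as follows.

1. Generate the $n_0$ samples by rejection from $\pi_A$, accepting with probability $e^{h-H}$. Abort after $n_1=\lceil100n_0e^H\rceil$ trials.
2. Run the algorithm on $\gamma e^{g+h}$. Abort if it exceeds $100T$ evaluations.
3. Draw $N$ points independently from its output $\hat\mu$, and query them.

This makes at most $T'=\lceil n_1+100T+N\rceil\le e^{a^2}$ queries. Fix a target as in Lemma 5. The procedure aborts with probability at most $0.02$, so we analyze it without the two limits.

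Let $\bar\mu$ be the empirical measure in step 3. For $|\phi|\le1_D$, (1) gives $\mathbb E(\hat\mu\phi-p\phi)^2\le C\alpha/N$. In particular, $\mathbb E\hat\mu(D)\le C\alpha$. Resampling adds at most $\mathbb E\hat\mu(D)/N$ to the squared error, so
$$\mathbb E(\bar\mu\phi-p\phi)^2\le C\alpha/N.$$
Taking $\phi=1_D$ shows that $\bar\mu(D)\ge c\alpha$ with probability at least $0.9$. Taking $\phi=\sum_m\pm1_{D_m}$ and averaging over the signs gives $\mathbb E\sum_m(\bar\mu(D_m)-p(D_m))^2\le C\alpha/N$. Hence $\sum_m\bar\mu(D_m)^2\le C\alpha/N$ with probability at least $0.9$. When both events hold, Cauchy–Schwarz shows that $\bar\mu$ charges at least $c\alpha N$ of the $D_m$. Each corresponding cap is found.

Averaging over targets and applying Lemma 6,
$$c\alpha N\le1+C\alpha e^{-H}\big((T+N)/\bar\sigma^2+n_1k^5\big).$$
Every term on the right except the one containing $T$ is negligible. Indeed, $\alpha N$ is large, $e^H\bar\sigma^2$ is large by (7), and $n_1\le101Ne^H/\Gamma$. Thus $T\ge cNe^H\bar\sigma^2$, and (7) completes the proof. ∎

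## D Noisy evaluations (Theorem 3)

For the lower bound, let $w=W$ with probability $1/W$, and $w=0$ otherwise. An expected $T$ noisy evaluations can be simulated by an expected $T/W$ exact ones, so Theorem 2 applies. We now prove the upper bound.

### D.1 The chain

Put $g=\log(p/q)$, so that $\nabla g=r$. Let $\varepsilon=10^{-5}/\ell$, and let $t_j=c_24^{-j}\varepsilon^2/\ell$ for $0\le j\le\lfloor\ell/4\rfloor$, where $c_2$ is a small constant.

Replace each evaluation by an average of $\lceil CW\ell/\varepsilon^2\rceil$ noisy ones, and let $w$ now denote the averaged weight. By Chernoff's bound, $|\log w|\le10^{-3}\varepsilon$ except with probability $\delta^2$. The chain stores its current estimate. Its state is thus $(x,w)$, and its stationary law has $x\sim p$ with the law of $w$ reweighted by $w$. Since $\mathbb Ew^2\le2$, Cauchy–Schwarz shows that the same bound on $\log w$ holds in stationarity except with probability $2\delta$.

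For $t\le1$, the densities
$$p_{y',t}(x)\propto p(x)e^{-|x-y'|^2/(2t)},\qquad q_{y',t}(x)\propto q(x)e^{-|x-y'|^2/(2t)}$$
are $\frac1{2t}$-strongly log-concave.

**Moves.** Given the anchor $y$, a move at level $j$ stays put with probability $\frac12$. Otherwise, with $t=t_j$, it draws
$$y'\sim\mathcal N\big((1-t)x+ty,\ t(1-t)I\big).\tag{11}$$
It proposes $x'\sim q_{y',t}$ with a fresh weight $w'$, and accepts with probability $1\wedge(e^{g(x')-g(x)}w'/w)$. If $x\sim\pi_y$, completing the square shows that $x$ has law $p_{y',t}$ given $y'$. The move is therefore reversible for the stationary law given $y$. Comparing the Gaussians in (11) gives condition 1 of Lemma 2, with $\tau=t$.

**Tests.** For independent $x',x''\sim q_{y',t_j}$, define
$$v_j(y')=\mathbb E\big[1\wedge(|g(x')-g(x'')|/\varepsilon)\big].$$
The level-$j$ test at $x$ draws $y'$ from (11) and estimates $v_j(y')$ from $\lceil C\ell\rceil$ pairs. It *passes* if the estimate is at most $0.02$. Level $j$ is *requested* at $x$ if fresh tests at all levels below $j$ fail.

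**One step.** With probability $\frac12$, stay put. Otherwise draw $y\sim\mathcal N(x,I)$ and a uniform level $j$. If $j$ is requested at $x$, make $2\lceil C_1/t_j\rceil$ moves, and keep the endpoint if $j$ is requested there too. In all other cases, stay put. The two request probabilities enter symmetrically, so the chain is reversible, as in (6).

### D.2 Analysis

Fix $y$ and let $x\sim\pi_y$. Write $\bar v_j=\mathbb Ev_j(y')$ and $\rho_y=\pi_y(|r|^2)$.

**The tests are accurate.** Translate $q_{y'+\Delta,t}$ by $-\Delta$. Its score then differs from that of $q_{y',t}$ by at most $|\Delta|/2$. By the log-Sobolev and Pinsker inequalities, the two laws are within $\sqrt t|\Delta|$ in total variation. Also, $g(\cdot+\Delta)-g$ is $|\Delta|$-Lipschitz, so its variance under $q_{y',t}$ is at most $2t|\Delta|^2$.

Hence $v_j$ is Lipschitz with constant $C\sqrt{t_j}/\varepsilon\le C\sqrt{c_2/\ell}$. The point $y'$ is a $1$-Lipschitz function of $x$ and a standard Gaussian vector. By concentration, $|v_j(y')-\bar v_j|\le0.004$ except with probability $2\delta$. Hoeffding's inequality and the bound on $\log w$ then put the test's estimate within $0.01$ of $\bar v_j$, except with probability $C\delta$.

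**Fine levels pass.** In the definition of $v_j$, replace $q_{y',t}$ by $p_{y',t}$, bounding the change with the log-Sobolev and Pinsker inequalities. The Poincaré inequality for $p_{y',t}$ then gives $v_j(y')\le C\sqrt{t_j\,p_{y',t_j}(|r|^2)}/\varepsilon$. By Jensen's inequality, for small $c_2$,
$$\bar v_j\le0.01\cdot2^{-j}\sqrt{\rho_y}.\tag{12}$$

**Levels with $\bar v_j\le0.03$ have high acceptance.** Except with probability $2\delta$, we have $v_j(y')\le0.1$. Then $\nu=q_{y',t_j}$ satisfies $\nu(|g-g_0|\le\varepsilon)\ge0.9$ for some number $g_0$. Lemma 7 gives
$$\nu(|g-g_0|>0.005)\le\delta^2,\qquad\nu(e^{2(g-g_0)})\le C.$$
Since $p_{y',t_j}\le2e^{g-g_0}\nu$, Cauchy–Schwarz gives $p_{y',t_j}(|g-g_0|>0.005)\le C\delta$. The log acceptance ratio therefore exceeds $-0.02$ except with probability $C\delta$. Markov's inequality gives condition 2 of Lemma 2.

**Final bound.** Let $j_y$ be the least level with $\bar v_j\le0.03$. By (12) and $\mathbb E\rho_Y\le\rho$, it exists except with probability $4\rho\delta^{1/3}$. It is drawn with probability at least $c/\ell$, and is requested at both ends except with probability $C\ell\delta$. All levels have $4^j\le\delta^{-1/2}$. As in Appendix B.2, Lemma 2 and (5) give
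$$\operatorname{Var}\phi\le C\kappa\ell\,\mathcal E(\phi)+C\kappa\ell^2(1+\rho)\delta^{1/3}\qquad(|\phi|\le1).$$
For large $C_0$, Lemma 1 shows that $O(\kappa\ell N)$ steps suffice.

By (12), a requested level has $4^j\le4(1+\rho_y)$ except with probability $C\delta$. A step thus makes $O(\ell^3(1+\rho))$ averaged evaluations in expectation, including the tests. Each costs $O(W\ell^3)$ noisy evaluations. ∎

## E Learning from the chain history (Corollary 4)

Run the chain of Theorem 1 or 3 with $s=0$ and $J=Ld/2$, to deliver $n=\lceil Cd^2D^2\rceil$ effective samples. This has the stated cost. Let $\hat\mu$ be the empirical measure of its positions, and take $\lambda=L/(15R^2)$. Define
$$\Sigma_x=\sum_i\partial_i\mathsf k(x,\cdot)\otimes\partial_i\mathsf k(x,\cdot),\qquad\zeta_x=\sum_i\big[\partial_i^2\mathsf k(x,\cdot)+\partial_i\log p(x)\,\partial_i\mathsf k(x,\cdot)\big].$$

**Estimation error.** Integration by parts gives $p\zeta=0$. Also $\|\zeta\|_{L^2(p)}\le dB_2+B_1\sqrt{Ld}$ and $\|\Sigma_x\|_{\mathrm{HS}}\le dB_1^2$. By Lemma 8 and Markov's inequality, with probability at least $0.95$,
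$$\|\hat\mu\zeta\|\le\lambda R,\qquad\|\hat\mu\Sigma-p\Sigma\|\le\lambda.$$

**Approximation error.** Let $P_t$ project onto the span of the basis functions at $Y_1,\dots,Y_t$. The reproducing property gives
$$|\nabla(f_0-P_tf_0)(Y_{t+1})|\le B_1\|(P_{t+1}-P_t)f_0\|.$$
These increments are orthogonal. Since $Y_{t+1}$ is a fresh draw from $\hat\mu$, summing the squares gives $\sum_{t<m}\mathbb E\hat\mu(|\nabla(f_0-P_tf_0)|^2)\le B_1^2R^2$. Take $m=\lceil CD\rceil$. With probability at least $0.95$, some $f_*=P_tf_0\in\mathcal H_Y$ has $\|f_*\|\le R$ and $\hat\mu(|\nabla(f_*-f_0)|^2)\le\lambda R^2$.

**Final bound.** Up to a constant, (2) equals
$$\tfrac12\hat\mu(|\nabla(f-f_0)|^2)+\langle f,\hat\mu\zeta\rangle+\tfrac\lambda2\|f\|^2.$$
Compare $\hat f$ with $f_*$, and write $v=\|\hat f\|/R$. This gives
$$0\le\hat\mu(|\nabla(\hat f-f_0)|^2)\le\lambda R^2(4+2v-v^2)\le5\lambda R^2.$$
Hence $v\le4$, which gives (B). Finally, $p(|\nabla(\hat f-f_0)|^2)\le5\lambda R^2+\lambda(5R)^2=2L$, which is (C) with $J=L$. Apply Theorem 1 or 3 again. ∎

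## F Auxiliary results

**Lemma 7.** *Let $\nu$ be $\frac1{2t}$-strongly log-concave, let $\nabla g$ be $1$-Lipschitz, and suppose $\nu(|g-g_0|\le\varepsilon)\ge0.9$. Then, for all $v\ge1$,*
$$\nu\big(|g-g_0|>101(\varepsilon+t)v\big)\le e^{-v}.$$

*Proof.* Suppose the set $B$ on the left has measure above $e^{-v}$, so that $\mathrm{KL}(\nu(\cdot\mid B)\|\nu)\le v$. Let $T$ be the optimal transport map from $\nu$ to $\nu(\cdot\mid B)$. For $x\sim\nu$, Talagrand's inequality gives $\mathbb E|Tx-x|^2\le4tv$.

Put $\theta=1/(50v)$ and $x_\theta=x+\theta(Tx-x)$. By displacement convexity and Pinsker's inequality, the law of $x_\theta$ is within $0.1$ of $\nu$ in total variation. So, with probability at least $1-0.1-0.2-0.25>0$,
$$|g(x)-g_0|\le\varepsilon,\qquad|g(x_\theta)-g_0|\le\varepsilon,\qquad|Tx-x|^2\le16tv.$$
Taylor's theorem along the segment from $x$ to $Tx$ then gives
$$|g(Tx)-g_0|\le\varepsilon+2\varepsilon/\theta+|Tx-x|^2\le101(\varepsilon+t)v.$$
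This contradicts $Tx\in B$. ∎

**Lemma 8.** *Suppose $\hat\mu$ delivers $n$ effective samples and $\mathbb E\hat\mu=p$. For every $F$ with values in a separable Hilbert space,*
$$\mathbb E\|\hat\mu F-pF\|\le4\|F\|_{L^2(p)}/\sqrt n.$$

*Proof.* Normalize so that $\|F\|_{L^2(p)}=1$, and let $F_1=F\,1\{\|F\|\le\sqrt n\}$. The remainder $F-F_1$ contributes at most $2/\sqrt n$.

For $F_1$ we use the proof of the little Grothendieck inequality. Let $\xi$ be an isonormal Gaussian process on the Hilbert space, and put $\phi_\xi=\|F_1\|\operatorname{sign}\xi(F_1)$. For every vector $v$, we have $\mathbb E_\xi[\xi(v)\phi_\xi]=\sqrt{2/\pi}\,\langle v,F_1\rangle$. By Cauchy–Schwarz,
$$\|\hat\mu F_1-pF_1\|^2\le\tfrac\pi2\,\mathbb E_\xi(\hat\mu\phi_\xi-p\phi_\xi)^2.$$
By (1), the right side has expectation at most $\pi/n$. Since $\sqrt\pi+2<4$, the lemma follows. ∎
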